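\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Gam}{\mathrm{Gamma}}
\newcommand{\Dir}{\mathrm{Dirichlet}}
\newcommand{\Bet}{\mathrm{Beta}}
\newcommand{\Xobs}{X^{\mathrm{obs}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Exact Coverage in Dirichlet--Gamma Claims Reserving:\\
Prediction Intervals with Optimal Conditional Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

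\begin{document}
\maketitle

\begin{abstract}
A prediction interval for the outstanding claims of a run-off triangle should
have its stated coverage over repeated triangles, and should come as close to
it as possible on the triangle at hand. For the Dirichlet--Gamma hierarchy
with $I$ accident years and $J$ development years, Van Oirbeek and Verdonck
(2026) bound the first error by $O(I^{-1/2})$, using the predictive law of the
diffuse limit. We reduce that error to zero. We construct a finite, randomised
interval for the total reserve whose two tail probabilities are exactly
nominal for every $I\ge J+1$, at every level, for arbitrary exposures and with
all parameters unknown. Exactness has no first-order cost. At fixed $J$ and
for comparable exposures, the interval coincides with the maximum likelihood
plug-in of the true conditional law, except with probability
$O((\log I)^2/I)$. Its mean conditional error is therefore $O(I^{-1/2})$, and
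it attains the local minimax constant among all intervals, exact or not. A
change of interval is necessary: under any proper Gamma prior and for $J\ge3$,
both tail probabilities of the diffuse bootstrap converge to the wrong values.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Coverage over triangles and coverage on one triangle}

A reserving method reports an interval $[R_-,R_+]$ for the total outstanding
amount $R$ of a paid triangle $\cD$, and that interval can be judged in two
ways. Its \emph{unconditional} coverage is the frequency with which it
contains $R$ over repeated triangles. Its \emph{conditional} coverage is the
probability, under the true parameters, that it contains $R$ given the
triangle actually observed.

\citet{VV2026} study both in the Dirichlet--Gamma hierarchy, in which a Gamma
ultimate is spread over the development years by a Dirichlet vector. Their
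Theorem~6.3 states that a plug-in bootstrap interval of nominal level $1-\eps$
satisfies
\begin{equation}\label{eq:old}
\Pr(R_-\le R\le R_+)=1-\eps+O(I^{-1/2})
\end{equation}
at fixed $J\ge3$. The remainder matters in practice: at $J=5$ their $95\%$
interval covers $81.0\%$ of simulated reserves at $I=7$ and $88.5\%$ at
$I=10$. Moreover, the proof uses the predictive law of the diffuse limit, and
they report that under a proper prior this law is conditionally miscalibrated
even at the true parameters. We ask how far one interval can remove both
defects.

\subsection{Why the total reserve needs its own construction}

Complete accident years form an exponential family, so an exact region for all
future cells jointly can be found by conditioning on the sufficient statistic.
That statistic is not determined by $\cD$ and $R$, however, and projecting the
region onto $R$ yields in general only an inequality. Invariance removes just
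one of the $J+2$ parameters, and accident years with different exposures are
not exchangeable.

We combine two intervals instead. The plug-in interval is efficient but
inexact. A second interval, anchored on the ultimates of the closed years, is
exact at every level but inefficient. We report the first with high
probability, and otherwise report the second at random levels that cancel the
error of the first in expectation. These levels are computed from a replicate
of the open years, which can be drawn from the true law without knowledge of
its parameters.

\subsection{Contributions}

The first contribution replaces \eqref{eq:old} by an identity. The interval of
Algorithm~\ref{alg:main} has finite endpoints and satisfies
\[
\Pr(R<R_-)=\Pr(R>R_+)=\eps/2
\]
for every $J\ge2$, every $I\ge J+1$, all exposures and all parameter values
(Theorem~\ref{thm:main}(i)). \citet[Section~6.5]{VV2026} attribute a shortfall
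of about six coverage points at $I=10$, $J=5$ to the information in a single
triangle. Within the hierarchy, unconditional coverage is subject to no such
limit.

The second contribution is the best attainable conditional calibration. Let
$\Delta$ be the sum of the absolute errors of the two conditional tail
probabilities. Under mild conditions on the exposures the same interval has
\[
\E\Delta=(\gamma+o(1))\,I^{-1/2},
\]
with $\gamma$ given in \eqref{eq:gamma}, and no interval has a smaller
constant in the local minimax sense (Theorems~\ref{thm:main}(iii)
and~\ref{thm:lower}).

The third contribution delimits \eqref{eq:old}. Under a proper prior the two
tails of the diffuse bootstrap are asymptotically wrong at every level, and
for small $\eps$ its limiting non-coverage is $(1+o(1))\,\eps/2$ rather than
$\eps$ (Proposition~\ref{prop:diffuse}). Statement \eqref{eq:old} thus does
not extend beyond the diffuse limit, whatever consistent estimator is used.

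\subsection{Related literature}

The Dirichlet allocation was brought to reserving by \citet{SriramShi2021}.
The closest work is \citet{VV2026}, from which we take the hierarchy and the
tilted conditional law. \citet{VO2026} studies which dispersion parameters a
paid triangle identifies and compares predictive procedures by simulation.
\citet{SteinmetzJentsch2023} study the consistency of the bootstrap in Mack's
model.

In regular parametric problems a correctly specified plug-in limit has
unconditional error of the order of the inverse sample size, and calibration
reduces that order \citep{Beran1990,BNC1996,HPT1999}. Exact limits are
classical where a pivot exists \citep{LawlessFredette2005}, or where the data
and the predictand together have a suitable sufficient statistic
\citep{Faulkenberry1973,Hoff2023}. Lemma~\ref{lem:anchor} applies
Faulkenberry's method; what has to be shown there is that it produces finite
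one-sided limits. Conformal prediction combines finite-sample validity with
asymptotic conditional validity \citep{Vovk2005,CWZ2021} and extends to sums
of future observations \citep{Lee2024,LuoZhou2024}. It rests on
exchangeability, and its limits are infinite on short histories. With disjoint
calibration blocks, a finite $97.5\%$ limit takes $39$ blocks, i.e.\ $156$
closed years at $J=5$, where we need two. We know of no earlier interval for
the total reserve that is both exact and efficient.

Several tools are borrowed. The dispersion statistic of
Section~\ref{sec:closed} was studied for equal exposures by
\citet{Glaser1976}, and its infinite divisibility is an instance of the theory
of Gamma ratios in \citet{KarpPrilepkina2015}. Splitting it is data thinning
\citep{Neufeld2023,Dharamshi2023}. Letting a bounded unbiased estimator stand
in for an unknown probability is the idea behind Bernoulli factories
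\citep{KeaneOBrien1994,Latuszynski2011}. Lemma~\ref{lem:local} is a
conditional limit theorem in the manner of \citet{DiaconisFreedman1988}, and
Theorem~\ref{thm:lower} follows the H\'ajek--Le~Cam argument
\citep[Chapter~8]{vdV1998}.

\subsection{Paper structure}

Section~\ref{sec:notation} fixes the model. Section~\ref{sec:predictive}
treats the conditional predictive and its diffuse approximation.
Section~\ref{sec:closed} derives the anchored limit and the replicate.
Section~\ref{sec:interval} gives the algorithm, the coverage theorem and the
lower bound, and Section~\ref{sec:discussion} discusses their scope. Two
technical lemmas are proved in the appendix.

\section{Notation and data structure}\label{sec:notation}

Let $X_{ij}$ be the payment of accident year $i=1,\ldots,I$ in development
year $j=0,\ldots,J-1$, where $J\ge2$. The triangle $\cD$ consists of the cells
with $i+j\le I$. The first $n=I-J+1$ years are \emph{closed}, and the set $O$
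of the other $J-1$ years is \emph{open}. The hierarchy is
\begin{equation}\label{eq:model}
X_{ij}=S_iV_{ij},\qquad S_i\sim\Gam(\alpha E_i,\beta),\qquad
V_i\sim\Dir(a_0,\ldots,a_{J-1}),
\end{equation}
with all $S_i$ and $V_i$ independent, $\beta$ a rate, and known exposures
$E_i>0$. The concentration is $c=\sum_ja_j$ and the cumulative pattern is
$F_j=(a_0+\cdots+a_j)/c$. The unknown parameter is
$\theta=(a_0,\ldots,a_{J-1},\alpha,\beta)\in\Theta=(0,\infty)^d$, $d=J+2$. We
repeatedly use the Gamma--Dirichlet factorisation: independent Gamma variables
with a common rate are distributed as a Gamma total multiplied by an
independent Dirichlet vector of shares.

Write $\Xobs_i$ for the amount paid to date in year $i$. A set of years used as
a subscript denotes a sum, so that $R=S_O-\Xobs_O$. Let $Z$ denote the
complete rows of the open years and $x$ their observed cells. Up to a term
free of $\theta$, a complete row has log-likelihood
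$\theta\cdot t_i-\psi_i(\theta)$, where
\begin{align*}
t_i&=(\log V_{i0},\ldots,\log V_{i,J-1},\;E_i\log S_i,\;-S_i),\\
\psi_i(\theta)&=\textstyle\sum_j\log\Gamma(a_j)-\log\Gamma(c)
+\log\Gamma(\alpha E_i)-\alpha E_i\log\beta .
\end{align*}
The coordinates of $t_i$ satisfy no affine relation, so $\nabla^2\psi_i$ is
positive definite. We put $t(Z)=\sum_{i\in O}t_i$, and likewise for other
collections of rows.

Let $G_\theta(r\mid x)=\Pr_\theta(R\le r\mid x)$, with $u$-quantile
$q_u(x;\theta)$. Fix $\eps\in(0,1)$ and put $u_-=\eps/2$, $u_+=1-\eps/2$ and
$(\tau_1,\tau_2,\tau_3)=(\eps/2,\,1-\eps,\,\eps/2)$. An interval may depend on
$\cD$ and on independent random numbers. Given both, the event $R\le R_\pm$
has probability $G_\theta(R_\pm\mid x)$, and the \emph{conditional error} is
\[
\Delta_\theta=|G_\theta(R_-\mid x)-u_-|+|G_\theta(R_+\mid x)-u_+| .
\]

Finite-sample statements need no condition on the exposures. Asymptotic
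statements are for $I\to\infty$ at fixed $J$, with exposures that may depend
on $I$, under one of two conditions.
\begin{enumerate}[label=(E\arabic*)]
\item All exposures lie in a fixed compact subset of $(0,\infty)$.
\item In addition to (E1), the exposure vector of the open years does not
depend on $I$, and $I^{-1}\sum_{i\le n}\nabla^2\psi_i(\theta)\to\cI(\theta)$
for every $\theta$.
\end{enumerate}
Equal exposures satisfy both. By (E1), the limit $\cI(\theta)$ is positive
definite and the convergence is locally uniform. The positive constants $C$
and $c_0$ may change from line to line. They depend only on $J$, $\eps$, the
exposure bounds and the compact set of parameters under discussion.

\section{The conditional predictive under a proper prior}\label{sec:predictive}

This section records the regularity of $G_\theta$, and then shows that the
diffuse approximation cannot take its place.

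\subsection{The tilted predictive}

The first part of the following lemma is Remark~4.2 of \citet{VV2026}, written
for the outstanding amount.

\begin{lemma}[Regularity of the predictive]\label{lem:smooth}
Under \eqref{eq:model}:
\begin{enumerate}[label=(\roman*)]
\item Given $x$, the outstanding amounts of the open years are independent,
with densities proportional to
$r^{c(1-F_{I-i})-1}(\Xobs_i+r)^{\alpha E_i-c}e^{-\beta r}$ on $r>0$. Hence
$G_\theta(\cdot\mid x)$ is continuous, and strictly increasing on
$[0,\infty)$.
\item $\nabla_\theta G_\theta(r\mid x)=\Cov_\theta(\one\{R\le r\},t(Z)\mid x)$,
and this gradient is jointly continuous in $(\theta,r)$.
\item Assume (E1) and let $K\subset\Theta$ be compact. There are $\delta>0$
and functions $M_\theta$ with $\E_\theta M_\theta(x)^2\le C$ such that, for
$\theta\in K$ and $|\theta'-\theta|\le\delta$,
\[
\sup_r|G_{\theta'}(r\mid x)-G_\theta(r\mid x)|\le M_\theta(x)\,|\theta'-\theta| .
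\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The paid share $W_i=\Xobs_i/S_i$ is $\Bet(cF_{I-i},c(1-F_{I-i}))$, and
$S_i$, $W_i$ and the observed subcomposition $(X_{ij}/\Xobs_i)_{j\le I-i}$ are
independent. Change variables from $(S_i,W_i)$ to $(S_iW_i,S_i(1-W_i))$.

(ii) Given $x$, the laws of $Z$ form an exponential family on the open set
$\Theta$ with statistic $t(Z)$. We may therefore differentiate under the
integral, and continuity follows by dominated convergence.

(iii) If a law $P'$ has density $f/\E_Pf$ with respect to $P$, the triangle
inequality gives
\begin{equation}\label{eq:tv}
d_{\mathrm{TV}}(P',P)\le\tfrac12\bigl(|1-\E_Pf|+\E_P|f-1|\bigr)\le\E_P|f-1| .
\end{equation}
Apply this given $x$ with $f=e^{(\theta'-\theta)\cdot t(Z)}$, and take
$M_\theta(x)=\E_\theta[\,|t(Z)|e^{\delta|t(Z)|}\mid x]$. For small $\delta$
its second moment is bounded, because the $\psi_i$ are bounded on a
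neighbourhood of $K$.
\end{proof}

\subsection{Limiting coverage of the diffuse predictive}

Algorithm~1 of \citet{VV2026} simulates
$R^*=\sum_{i\in O}\Xobs_i(1-W_i^*)/W_i^*$, where the $W_i^*$ are independent
draws from the estimated laws of the $W_i$. Let $G^*(\cdot\mid x)$ be the
distribution function of $R^*$ at the true parameters, and let
$\Psi(u)=\Pr_\theta(G^*(R\mid x)\le u)$. Keep the open exposures fixed. The
Beta laws are continuous in total variation and $G^*(R\mid x)$ has no atoms.
With consistent estimates and a growing number of draws, the probabilities
that $R$ falls below and above the bootstrap interval therefore tend to
$\Psi(u_-)$ and $1-\Psi(u_+)$. The following proposition shows that neither
limit is $\eps/2$.

\begin{proposition}[Tails of the diffuse predictive]\label{prop:diffuse}
Let $J\ge3$ and $\theta\in\Theta$. Then:
\begin{enumerate}[label=(\roman*)]
\item $\Psi(u)>u$ for every $u\in(0,1)$.
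\item As $u\to0$, $1-\Psi(1-u)=o(u)$ and $\Psi(u)/u\to1$.
\end{enumerate}
In particular, the limiting coverage differs from $1-\eps$ for all
sufficiently small $\eps$.
\end{proposition}

\begin{proof}
Put $Q_i=S_i/S_O$, so that $Q$ is independent of $W$, and let $\Pr^*$ and
$\E^*$ integrate over $W^*$ alone. Then
$U:=G^*(R\mid x)=\Pr^*(\sum_iQ_iW_i/W_i^*\le1)$.

(i) By the arithmetic--geometric mean inequality,
\[
U\le U':=\textstyle\Pr^*\bigl(\sum_iQ_i\log W_i^*\ge\sum_iQ_i\log W_i\bigr),
\]
and $U'$ is uniform given $Q$. With at least two open years the difference of
the two events contains an open set, so $U<U'$ everywhere. Both functions are
continuous in $W$, and $U'$ is strictly decreasing in each $W_i$ with range
$(0,1)$. The set of $W$ with $U<u<U'$ is thus open and non-empty, which gives
$\Pr(U\le u)>\Pr(U'\le u)=u$.

(ii) Let $B_i$ be the distribution function of $W_i$ and let
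$b_i(q)=\inf_{0<w\le1}B_i(qw)/B_i(w)$. This is non-decreasing in $q$, and it
is positive because $B_i(w)$ is asymptotic to a multiple of a power of $w$ at
zero. For each $i$ we have $1-U\ge B_i(Q_iW_i)\ge b_i(Q_i)B_i(W_i)$, and the
$B_i(W_i)$ are independent uniforms. Hence
\[
\Pr(1-U<u\mid Q)\le\prod_{i\in O}\min\{1,u/b_i(Q_i)\}.
\]
The right side is $o(u)$ for each $Q$, and is at most $Cu$ since some
$Q_i\ge1/J$. Dominated convergence gives the first claim.

For the second, let $\varphi_i(s)$ be $s$ times the density of $S_i$, and write
$x_i$ for the value of $\Xobs_i$. The substitution $S_i=x_i/W_i$ gives
\[
\frac{\Psi(u)}u=\int\E^*\Bigl[\prod_i\varphi_i(x_i/W_i^*)\Bigm|
G^*(R^*\mid x)\le u\Bigr]\prod_i\frac{dx_i}{x_i}.
\]
As $u\to0$ the conditioning forces every $W_i^*$ to one. The integrand thus
tends to $\prod_i\varphi_i(x_i)$, whose integral is one. It remains to
dominate it. For small $\lambda>0$ we have
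$\varphi_i(x_i/W_i^*)\le Cx_i^\lambda e^{-\beta x_i/2}(W_i^*)^{-\lambda}$ and
$\E^*(W_i^*)^{-\lambda}<\infty$. An increasing and a decreasing function of
independent variables have non-positive covariance \citep{Harris1960}. Since
the conditioning event is increasing in $W^*$, it can only lower the mean of
$\prod_i(W_i^*)^{-\lambda}$. The integrand is therefore at most
$C\prod_ix_i^\lambda e^{-\beta x_i/2}$, which is integrable.
\end{proof}

\section{Exact inference from the closed years}\label{sec:closed}

The closed years supply two exact objects, a prediction limit and a replicate
of $Z$. Both come from the law of one statistic.

\subsection{The dispersion statistic}

For a finite family $A$ of independent variables
$S_i\sim\Gam(\alpha E_i,\beta)$, define the \emph{dispersion statistic}
\begin{equation}\label{eq:L}
L_A=-\sum_{i\in A}E_i\log y_i=\sum_{i\in A}E_i\,(y_i-1-\log y_i)\ge0,
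\qquad y_i=\frac{S_i/E_i}{S_A/E_A}.
\end{equation}
Suppose a subfamily $A'$ is merged into the single variable $S_{A'}$ with
exposure $E_{A'}$, and let $L_*$ be the dispersion statistic of the resulting
family. By \eqref{eq:L} and the Gamma--Dirichlet factorisation,
\begin{equation}\label{eq:merge}
L_A=L_{A'}+L_*,\qquad\text{and $L_{A'}$, $L_*$, $S_A$ are independent.}
\end{equation}

For a bounded measurable $k\ge0$, let $\Lambda_\alpha(k)$ be the infinitely
divisible law on $[0,\infty)$ with Laplace transform
\[
s\mapsto\exp\Bigl(-\int_0^\infty(1-e^{-sy})\,e^{-\alpha y}k(y)\,\frac{dy}y\Bigr).
\]
Adding kernels convolves these laws, and a constant kernel $k$ gives
$\Gam(k,\alpha)$. Comparing Laplace transforms shows that
\begin{equation}\label{eq:tilt}
\Lambda_\alpha(k)(dl)\propto e^{-(\alpha-1)l}\,\Lambda_1(k)(dl).
\end{equation}
The point of the following lemma is that its bounds do not involve the
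exposures.

\begin{lemma}[Law of the dispersion statistic]\label{lem:levy}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $L_A$ is sufficient for $\alpha$ in the law of the shares
$(S_i/S_A)_{i\in A}$. Its law is $\Lambda_\alpha(k_A)$, where $k_A$ depends
only on the exposures and
\[
\tfrac12(|A|-1)\le k_A\le|A|-\tfrac12 .
\]
\item Let $L'\sim\Lambda_\alpha(k')$ and $L''\sim\Lambda_\alpha(k'')$ be
independent, with sum $L$. The law of $L'$ given $L$ is free of $\alpha$. If
$k'\le\lambda(k'+k'')$ for a constant $\lambda$, then
$\E[L'\mid L]\le\lambda L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) With respect to a measure free of $\alpha$, the Dirichlet density of the
shares is proportional to $e^{-\alpha L_A}$. This gives sufficiency, and also
$\E e^{-sL_A}=\Phi(\alpha+s)/\Phi(\alpha)$ with
\[
\Phi(\alpha)=\frac{\prod_{i\in A}\phi(\alpha E_i)}{\phi(\alpha E_A)},
\qquad\phi(z)=\Gamma(z)z^{-z}e^z .
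\]
The classical integral for the digamma function reads
\[
(\log\phi)'(z)=\frac{\Gamma'(z)}{\Gamma(z)}-\log z
=-\int_0^\infty e^{-zy}k_0(y)\,dy,\qquad k_0(y)=\frac1{1-e^{-y}}-\frac1y .
\]
Hence $(\log\Phi)'(\alpha)=-\int_0^\infty e^{-\alpha y}k_A(y)\,dy$ with
$k_A(y)=\sum_{i\in A}k_0(y/E_i)-k_0(y/E_A)$, and integration from $\alpha$ to
$\alpha+s$ gives the stated Laplace transform. Since
$k_0'(y)=y^{-2}-(2\sinh(y/2))^{-2}>0$, the function $k_0$ increases from $1/2$
to $1$. The upper bound follows. For the lower bound, cancel $k_0(y/E_A)$
against any one term of the sum.

(ii) The first claim follows from \eqref{eq:tilt}. For the second,
\[
\E[L'g(L)]=\int_0^\infty\E[g(L+y)]\,e^{-\alpha y}k'(y)\,dy .
\]
This holds for $g(l)=e^{-sl}$ by differentiating the Laplace transform of
$L'$, and hence for every measurable $g\ge0$. The same identity holds for
$\E[Lg(L)]$ with $k'+k''$ in place of $k'$, so
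$\E[L'g(L)]\le\lambda\E[Lg(L)]$.
\end{proof}

\subsection{An anchored prediction limit}

The following lemma predicts the total ultimate $S_O$ from closed ultimates
and subtracts what has been paid.

\begin{lemma}[Anchored limit]\label{lem:anchor}
Let $A$ consist of at least two closed years. There are finite limits
$r_A(u)\ge0$, non-decreasing in $u\in(0,1)$ and computed from the exposures,
$(S_i)_{i\in A}$ and $\Xobs_O$, such that for all $\theta$ and $u$
\[
\Pr\nolimits_\theta(R<r_A(u))=\Pr\nolimits_\theta(R\le r_A(u))=u .
\]
\end{lemma}

\begin{proof}
Let $\zeta=\log(S_O/S_A)$, which is independent of $L_A$. The dispersion
statistic of the pair $(S_A,S_O)$ is $\ell(\zeta)$, where
\[
\ell(z)=E_A\log\frac{E_A(1+e^z)}{E_A+E_O}+E_O\log\frac{E_O(1+e^{-z})}{E_A+E_O},
\]
and $\zeta$ has density proportional to $e^{-\alpha\ell(z)}$. The function
$\ell$ is strictly convex, has a bounded derivative, and takes its minimum $0$
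at $z_0=\log(E_O/E_A)$. For $y>0$ let $z_-(y)<z_0<z_+(y)$ solve $\ell(z)=y$,
and put $w_\pm(y)=1/|\ell'(z_\pm(y))|$. Both $w_\pm$ are decreasing and bounded
away from zero.

By \eqref{eq:tilt}, the law of $L_A$ is proportional to $e^{-\alpha l}\nu(dl)$
with $\nu(dl)=e^l\Lambda_1(k_A)(dl)$. Since $k_A\ge1/2$, the measure $\nu$ is
the convolution of $l^{-1/2}dl$ with a non-zero measure. It therefore has no
atoms and has infinite mass. By \eqref{eq:L} it charges every neighbourhood of
zero.

Put $L^+=L_A+\ell(\zeta)$. On either side of $z_0$, the joint law of
$(L^+,L_A)$ is a common constant times
\begin{equation}\label{eq:joint}
e^{-\alpha s}\,w_\pm(s-l)\,\one\{l<s\}\,\nu(dl)\,ds .
\end{equation}
Thus $L^+$ has density proportional to $e^{-\alpha s}D(s)$, where
$D(s)=\int_{l<s}(w_-+w_+)(s-l)\,\nu(dl)$ is positive and tends to infinity. By
\eqref{eq:merge}, $L^+$ is the dispersion statistic of $|A|+1\ge3$ variables,
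so its kernel is at least one. It is therefore distributed as an exponential
variable of rate $\alpha$ plus an independent $L''\ge0$, and has density
$\alpha e^{-\alpha s}\E[e^{\alpha L''}\one\{L''<s\}]$. Consequently $D$ agrees
almost everywhere with a finite, positive, non-decreasing function $\bar D$,
which is free of $\alpha$ and tends to infinity.

Define $D_\pm(y,l)=\int_{[0,l]}w_\pm(y+l-l')\,\nu(dl')$ and
\[
\Pi(z,l)=\begin{cases}
D_-(\ell(z),l)/\bar D(\ell(z)+l),&z<z_0,\\
1-D_+(\ell(z),l)/\bar D(\ell(z)+l),&z>z_0 .
\end{cases}
\]
By \eqref{eq:joint}, the law of $\zeta$ given $L^+$ has no atoms, and its
distribution function evaluated at $\zeta$ is almost surely $\Pi(\zeta,L_A)$.
Hence $\Pi(\zeta,L_A)$ is uniform under every $\theta$.

Fix $l$. Since $D_\pm(\cdot,l)$ is non-increasing and $\bar D$ increases to
infinity, $\Pi(\cdot,l)$ is non-decreasing on each side of $z_0$, with limits
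$0$ at $-\infty$ and $1$ at $+\infty$. It does not jump down at $z_0$, because
$D_-(y,l)+D_+(y,l)\le D(y+l)=\bar D(y+l)$ for almost every $y>0$. Therefore
$\zeta_u=\inf\{z\ne z_0:\Pi(z,L_A)\ge u\}$ is finite and non-decreasing in $u$,
and almost surely
\[
\{\zeta<\zeta_u\}\subset\{\Pi(\zeta,L_A)<u\}\subset\{\zeta\le\zeta_u\}.
\]
As $\zeta$ has a density and is independent of $L_A$, all three events have
probability $u$. Set $r_A(u)=\max\{0,S_Ae^{\zeta_u}-\Xobs_O\}$. The truncation
changes no probability, since $R>0$.
\end{proof}

\subsection{An exact replicate of the open years}

A parametric bootstrap draws the open years from an estimated law. The
following lemma draws them once from the true law, even if no closed year has
the exposure of an open one.

\begin{lemma}[Exact replicate]\label{lem:copy}
Let $B$ be a set of closed years with $|B|\ge2J$ and $E_B>E_O$. From the rows
in $B$ and independent random numbers one can generate, without knowing
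$\theta$, a variable $Z'$ that has the law of $Z$ under every $\theta$.
\end{lemma}

\begin{proof}
Consider the $J$ exposures $(E_i)_{i\in O}$ and $E_B-E_O$, and let $k'$ be
their kernel. Lemma~\ref{lem:levy}(i) gives $k'\le J-\frac12\le k_B$. Draw $L'$
from the conditional law in Lemma~\ref{lem:levy}(ii), with $k''=k_B-k'$ and
$L=L_B$. Then $L'\sim\Lambda_\alpha(k')$. Next draw a vector $Q$ from the law
of the shares for these $J$ exposures, given that their dispersion statistic
equals $L'$. By sufficiency this draw does not involve $\alpha$ either.

Now $Q$ is Dirichlet with parameters $(\alpha E_i)_{i\in O}$ and
$\alpha(E_B-E_O)$, and it is independent of $S_B\sim\Gam(\alpha E_B,\beta)$ and
of the allocations. Hence the variables $S_i'=S_BQ_i$, $i\in O$, are
independent $\Gam(\alpha E_i,\beta)$. Multiply them by the allocation vectors
of $J-1$ distinct years of $B$.
\end{proof}

\section{The calibrated interval}\label{sec:interval}

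This section states the principle by which the error of a candidate interval
is cancelled, the algorithm that applies it, the coverage attained, and the
matching lower bound.

\subsection{The compensation principle}

For a candidate interval, let its \emph{outcome} $\chi$ be $1$, $2$ or $3$
according as $R$ lies below, inside or above it.

\begin{lemma}[Compensation]\label{lem:repair}
Let $A$ consist of at least two closed years. Let $\omega\in[0,1]$ and
$h=(h_1,h_2,h_3)$ be computed from the other closed years and independent
random numbers. Suppose that, for every $\theta$ and $r=1,2,3$,
\begin{equation}\label{eq:repair}
0\le h_r<\tau_r\ \text{a.s.},\qquad
\E_\theta h_r=\E_\theta[\omega\one\{\chi=r\}],\qquad
\E_\theta[\omega\mid h]=h_1+h_2+h_3 .
\end{equation}
Report the candidate with probability $\omega$, and otherwise report
\begin{equation}\label{eq:fallback}
[\,r_A(\rho_1),\;r_A(1-\rho_3)\,],\qquad
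\rho_r=\frac{\tau_r-h_r}{1-h_1-h_2-h_3}.
\end{equation}
Then the reported interval has outcome $r$ with probability exactly $\tau_r$.
\end{lemma}

\begin{proof}
The $\rho_r$ are positive and sum to one. The pair $(\omega,h)$ is independent
of the years in $A\cup O$. Given that pair, the interval \eqref{eq:fallback}
thus has outcome $r$ with probability $\rho_r$, by Lemma~\ref{lem:anchor}. The
probability in question is
\[
\E_\theta[\omega\one\{\chi=r\}]+\E_\theta[(1-\omega)\rho_r]
=\E_\theta h_r+\E_\theta[(1-h_1-h_2-h_3)\rho_r]=\tau_r.\qedhere
\]
\end{proof}

The difficulty lies in the first condition of \eqref{eq:repair}. If $\omega$
is to be close to one, the unbiased estimator $h_r$ must usually be close to
$\tau_r$ without ever reaching it. Conditioning on the sufficient statistic
achieves this.

\subsection{Algorithm}

Split the closed years as follows. Let $B$ be the shortest initial segment
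with $|B|\ge2J$ and $E_B>E_O$, let $A$ be the next $\lceil\sqrt I\,\rceil$
years, and let $H$ be the rest. Write $Y$ for the rows in $H$ and $N=|H|$.
Under (E1) the size of $B$ is bounded, so $N/I\to1$.

Put $\mu(\theta)=\E_\theta t(Y)=\nabla\psi_H(\theta)$. The maximum likelihood
estimate $\hat\theta$ is the solution of $\mu(\hat\theta)=t(Y)$, and the
candidate is the \emph{plug-in interval}
\begin{equation}\label{eq:plugin}
[\,q_{u_-}(x;\hat\theta),\;q_{u_+}(x;\hat\theta)\,].
\end{equation}
Its outcome $\chi$ is a function of $(Y,Z)$. If there is no solution, we put
$\chi=2$ and regard every event $\hat\theta\in K$ as false.

The statistic $\sigma=t(Y)+t(Z)$ is sufficient in the law of $(Y,Z)$. With
$K_m=(1/m,m)^d$, the functions
\[
p_{m,r}(\sigma)=\Pr(\hat\theta\in K_m,\ \chi=r\mid\sigma)
\]
are therefore free of $\theta$. Put $\eta=(\log I)^2/I\in(0,1)$, and call $m$
\emph{admissible} if $p_{m,r}(\sigma)\le(1+\eta)\tau_r$ almost surely for
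$r=1,2,3$. All $\Pr_\theta$ have the same null sets, so admissibility depends
only on $I$, $J$, $\eps$ and the exposures. The value $m=1$ is always
admissible, since $K_1$ is empty.

\begin{algorithm}[ht]
\caption{Exact prediction interval for the total reserve}\label{alg:main}
\begin{algorithmic}[1]
\Require Triangle with $I\ge J+1$, exposures, level $1-\eps$
\State Let $m$ be the largest admissible integer in $\{1,\ldots,I\}$; if the
closed years do not suffice for a split with $H$ non-empty, let $m=1$
\State If $m=1$, take all closed years as $A$ and \textbf{return}
$[r_A(u_-),r_A(u_+)]$
\State With probability $\omega=(1-\eta)\one\{\hat\theta\in K_m\}$,
\textbf{return} the plug-in interval \eqref{eq:plugin}
\State Otherwise generate $Z'$ from $B$ by Lemma~\ref{lem:copy}, set
$h_r=(1-\eta)\,p_{m,r}\bigl(t(Y)+t(Z')\bigr)$, and \textbf{return} the interval
\eqref{eq:fallback}
\end{algorithmic}
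\end{algorithm}

\subsection{Exact coverage and conditional calibration}

The following proposition shows that every fixed $m$ is eventually admissible.
Note that its bound must hold at almost all values of $\sigma$, however
improbable.

\begin{proposition}[Calibration given the sufficient statistic]\label{prop:key}
Assume (E1) and let $K\subset\Theta$ be compact. For all large $I$, almost
surely,
\[
\Pr(\hat\theta\in K,\ \chi=r\mid\sigma)\le\tau_r+C\,\frac{\log I}I,
\qquad r=1,2,3 .
\]
\end{proposition}

\begin{proof}
Take $\delta$ and $K'$ from Lemma~\ref{lem:mle}. We distinguish two cases by
the distance from $\sigma$ to $\mu(K)$.

\emph{The distance is at most $\delta N$.} Then $\sigma=\mu(\theta)$ for some
$\theta\in K'$. Given $\sigma$ we have $\mu(\hat\theta)=\mu(\theta)-t(Z)$, so
the event in question depends on $Z$ alone. By Lemma~\ref{lem:local} we may
compute its probability under the unconditional law of $Z$ at $\theta$, at a
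cost of $C/N$.

Under that law $t(Z)$ has a bounded exponential moment, so $|t(Z)|\le C\log N$
except with probability $1/N$. On this event Lemma~\ref{lem:mle}, applied to
$K'$, gives $|\hat\theta-\theta|\le C(\log N)/N$, and
Lemma~\ref{lem:smooth}(iii) gives
\[
|G_{\hat\theta}(R\mid x)-G_\theta(R\mid x)|\le CM_\theta(x)\,\frac{\log N}N .
\]
The outcome $\chi$ records the position of $G_{\hat\theta}(R\mid x)$ relative
to $u_-$ and $u_+$, while $G_\theta(R\mid x)$ is uniform given $x$. Since
$\E_\theta M_\theta(x)\le C$, the probability is at most
$\tau_r+C(\log N)/N$.

\emph{The distance exceeds $\delta N$.} We show that
$\Pr(\hat\theta\in K\mid\sigma)\le C/N$. Let $L_*$ be the dispersion statistic
of the $J$ variables $S_H$ and $(S_i)_{i\in O}$, and define the non-negative
quantities
\[
T=L_H-\sum_{i\in H}\sum_j\log V_{ij},\qquad
T_*=L_*-\sum_{i\in O}\sum_j\log V_{ij}.
\]
By \eqref{eq:L} and \eqref{eq:merge}, knowing $\sigma$ is the same as knowing
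the $J$ sums $\sum_{i\in H\cup O}\log V_{ij}$, the total $S_{H\cup O}$ and
$L_H+L_*$. In particular $T+T_*$ is a function of $\sigma$. The allocations
are independent and identically distributed, and they, $S_{H\cup O}$, $L_H$
and $L_*$ are independent. The kernel of $L_*$ is at most $J$ and that of
$L_H$ is at least $(N-1)/2$. Symmetry for the allocations and
Lemma~\ref{lem:levy}(ii) for $L_*$ therefore give
\begin{equation}\label{eq:share}
\E\Bigl[\frac{T_*}{T+T_*}\Bigm|\sigma\Bigr]\le\frac CN .
\end{equation}

Suppose that $\hat\theta\in K$. Then $|t(Y)|\le CN$, and
$S_H/E_H=\hat\alpha/\hat\beta$ is bounded away from zero and infinity. Hence
$T\le CN$. We claim that $T_*\ge c_0N$, and may assume that $T_*\le N$. Let
$y_H$ and $(y_i)_{i\in O}$ be the ratios in \eqref{eq:L} that define $L_*$.
From $E_H(y_H-1-\log y_H)\le N$ it follows that $y_H$ is bounded away from
zero and infinity, and then so is $S_i/y_i=E_i(S_H/E_H)/y_H$ for $i\in O$.
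Since $y+|\log y|\le C(y-\log y)$ for all $y>0$, we obtain
$|t(Z)|\le C(1+T_*)$. But $|t(Z)|=|\sigma-\mu(\hat\theta)|>\delta N$, which
proves the claim for large $N$.

Thus $\hat\theta\in K$ forces $T_*/(T+T_*)\ge c_0$, and Markov's inequality
applied to \eqref{eq:share} completes the proof.
\end{proof}

To state the main theorem, let $g_u(x)$ be the gradient of
Lemma~\ref{lem:smooth}(ii) at $r=q_u(x;\theta)$. Under (E2) define
\begin{equation}\label{eq:gamma}
\gamma(\theta)=\sqrt{\frac2\pi}\sum_{u\in\{u_-,u_+\}}
\E_\theta\sqrt{g_u(x)^\top\cI(\theta)^{-1}g_u(x)} .
\end{equation}
This is finite because $|g_u(x)|\le\E_\theta[\,|t(Z)|\mid x]$. It is positive
because the last coordinate of $g_u(x)$ is
$-\Cov_\theta(\one\{R\le q_u(x;\theta)\},R\mid x)>0$.

\begin{theorem}[Exact coverage with efficient conditional calibration]
\label{thm:main}
Under the Dirichlet--Gamma model \eqref{eq:model} with $J\ge2$, the interval
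$[R_-,R_+]$ of Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}[label=(\roman*)]
\item For every $I\ge J+1$, all positive exposures, every $\eps\in(0,1)$ and
every $\theta\in\Theta$, its endpoints are almost surely finite and
\[
\Pr\nolimits_\theta(R<R_-)=\Pr\nolimits_\theta(R>R_+)=\eps/2 .
\]
\item Under (E1), uniformly for $\theta$ in compact sets, it differs from the
plug-in interval with probability $O((\log I)^2/I)$, and
$\E_\theta\Delta_\theta=O(I^{-1/2})$.
\item Under (E2), for every sequence $\theta_I\to\theta\in\Theta$,
\[
\sqrt I\;\E_{\theta_I}\Delta_{\theta_I}\to\gamma(\theta).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The index $m$ is not random. If $m=1$, apply Lemma~\ref{lem:anchor}.
Otherwise we verify \eqref{eq:repair}, regarding $Z'$ as drawn before line~3.
Since $B$ and $H$ are disjoint, $(Y,Z')$ has the law of $(Y,Z)$. With
$\sigma'=t(Y)+t(Z')$ we therefore have
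\[
h_r=\E_\theta\bigl[\omega\one\{\chi(Y,Z')=r\}\bigm|\sigma'\bigr].
\]
Taking expectations gives the second condition. Summing over $r$ gives the
third, because $h$ is a function of $\sigma'$. Admissibility gives
$h_r\le(1-\eta^2)\tau_r<\tau_r$. Lemma~\ref{lem:repair} now applies. All
limits are taken at levels in $(0,1)$ and are thus finite.

(ii) Let $K$ be compact and choose $m_0\ge2$ with $K\subset K_{m_0}$. By
Proposition~\ref{prop:key}, applied to the closure of $K_{m_0}$, the value
$m_0$ is admissible for large $I$, so that $m\ge m_0$. Let $\mathcal G$ be the
event $|t(Y)-\mu(\theta)|\le\delta'N$, for a small fixed $\delta'>0$. The
covariances of the $t_i$ are bounded, so
$\Pr_\theta(\mathcal G^c)\le C/I$ by Chebyshev's inequality. On $\mathcal G$,
Lemma~\ref{lem:mle} gives $|\hat\theta-\theta|\le C|t(Y)-\mu(\theta)|/N$, and
hence $\hat\theta\in K_{m_0}$. The plug-in interval is thus reported except
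with probability $\eta+C/I$.

Let $\hat\Delta$ be the conditional error of the plug-in interval. Since
$u=G_{\hat\theta}(q_u(x;\hat\theta)\mid x)$, Lemma~\ref{lem:smooth}(iii) gives
$\hat\Delta\le2M_\theta(x)|\hat\theta-\theta|$ on $\mathcal G$. As $x$ and $Y$
are independent and conditional errors are at most $2$,
\begin{equation}\label{eq:ui}
I\,\E_\theta[\hat\Delta^2\one_{\mathcal G}]\le C,\qquad
\E_\theta\Delta_\theta=\E_\theta[\hat\Delta\one_{\mathcal G}]+O(\eta).
\end{equation}
This proves (ii).

(iii) Only $o(I)$ closed years lie outside $H$, so
$I^{-1}\nabla^2\psi_H\to\cI$ locally uniformly. Lyapunov's central limit
theorem for $t(Y)$ and the equation $\mu(\hat\theta)=t(Y)$ show that, under
$\theta_I$, the vector $\sqrt I(\hat\theta-\theta_I)$ converges in law to
$\xi\sim\mathcal N(0,\cI(\theta)^{-1})$. It is independent of $x$, whose law
converges in total variation to its law under $\theta$. For fixed $x$ we have
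$\hat q:=q_u(x;\hat\theta)\to q_u(x;\theta)$ in probability. The mean value
theorem and Lemma~\ref{lem:smooth}(ii) then give
\[
\sqrt I\,\bigl(G_{\theta_I}(\hat q\mid x)-u\bigr)
=\sqrt I\,\bigl(G_{\theta_I}(\hat q\mid x)-G_{\hat\theta}(\hat q\mid x)\bigr)
\xrightarrow{d}-g_u(x)\cdot\xi .
\]
The first bound in \eqref{eq:ui} supplies uniform integrability, and
$\sqrt I\,\eta\to0$. The limit is therefore $\sum_u\E|g_u(x)\cdot\xi|$, which
is $\gamma(\theta)$.
\end{proof}

\begin{remark}[A variant based on counting]\label{rem:count}
The functions $p_{m,r}$ can be avoided if the optimal constant is not
required. Generate $b+1$ replicates of $Z$ from disjoint sets of closed years
outside $A\cup H$, and record the outcome of the candidate on each. Let
$v=(v_1,v_2,v_3)$ count the outcomes of the first $b$ replicates and $v'$ those
of all $b+1$. With $e_r$ the $r$th unit vector, put
\[
\omega=\omega(v)=\min_r\frac{b\,\tau_r}{v_r+1},\qquad
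h_r=\frac{v_r'}{b+1}\,\omega(v'-e_r),
\]
where $h_r=0$ if $v_r'=0$. Then $\omega<1$ and $h_r\le\tau_rb/(b+1)$. By
exchangeability, $h_r$ is the mean given $v'$ of $\omega$ times the indicator
that the last replicate has outcome $r$. Hence \eqref{eq:repair} holds, and
this makes \emph{any} candidate computed from $(Y,x)$ exact. Moreover
$1-\omega\le\sum_r|(v_r+1)/(b\tau_r)-1|$, and $v$ is multinomial given $Y$. The
mean conditional error is thus at most $C(b^{-1/2}+\E\hat\Delta)$, where
$\hat\Delta$ is that of the candidate. Under (E1), the plug-in candidate with
$b$ a small multiple of $I$ retains the rate $O(I^{-1/2})$.
\end{remark}

\subsection{The information bound}

The following theorem shows that $\gamma(\theta)$ cannot be lowered, even by
giving up exact coverage. By Theorem~\ref{thm:main}(iii),
Algorithm~\ref{alg:main} attains the bound.

\begin{theorem}[Local minimax bound]\label{thm:lower}
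Assume (E2), and let $\delta_I\to0$ with $\sqrt I\,\delta_I\to\infty$. For every
$\theta\in\Theta$ and every sequence of possibly randomised intervals based on
$\cD$,
\[
\liminf_{I\to\infty}\ \sup_{|\theta'-\theta|\le\delta_I}
\sqrt I\;\E_{\theta'}\Delta_{\theta'}\ge\gamma(\theta).
\]
\end{theorem}

\begin{proof}
Write $\cI=\cI(\theta)$ and $\theta_h=\theta+h/\sqrt I$ for $h\in\mathbb R^d$.
Under $\theta$, the score
$\xi_I=I^{-1/2}\sum_{i\le n}(t_i-\nabla\psi_i(\theta))$ converges in law to
$\mathcal N(0,\cI)$. It is independent of $x$, whose density $f_\theta$ does
not depend on $I$. The likelihood ratio of $\cD$ under $\theta_h$ against
$\theta$ is
\[
\lambda_I(h;\xi_I,x)=\exp\bigl(h\cdot\xi_I-\tfrac12h^\top\cI h+o(1)\bigr)\,
\frac{f_{\theta_h}(x)}{f_\theta(x)} .
\]
For fixed $h$ and $x$ the remainder is not random and the last factor tends to
one.

Let $P_s=\mathcal N(0,s\cI^{-1})$ with $s>0$, and define
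\[
b_{I,u}(\xi,x)=\inf_r\int_{|h|\le\sqrt I\delta_I}
\sqrt I\,|G_{\theta_h}(r\mid x)-u|\;\lambda_I(h;\xi,x)\,P_s(dh).
\]
The integral is continuous in $r$, so $b_{I,u}$ is measurable. Bounding the
supremum by an integral over $h$ shows that the supremum in the theorem is at
least $\sum_{u\in\{u_-,u_+\}}\E_\theta b_{I,u}(\xi_I,x)$.

Fix $x$, a convergent sequence $\xi_I\to\xi$ and any sequence $r_I$. Pass to a
subsequence on which $\sqrt I(G_\theta(r_I\mid x)-u)\to v\in[-\infty,\infty]$.
Then for every $h$
\[
\sqrt I\,\bigl(G_{\theta_h}(r_I\mid x)-u\bigr)\to v+h\cdot g_u(x).
\]
For finite $v$ this follows from $r_I\to q_u(x;\theta)$ and
Lemma~\ref{lem:smooth}(ii), and for infinite $v$ from
Lemma~\ref{lem:smooth}(iii). By Fatou's lemma,
\[
\liminf_Ib_{I,u}(\xi_I,x)\ge\inf_v\int|v+h\cdot g_u(x)|\,
e^{h\cdot\xi-h^\top\cI h/2}\,P_s(dh).
\]
The measure on the right is a normal law with covariance
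$\frac s{s+1}\cI^{-1}$, multiplied by a total mass $w(\xi)$ that has mean one
when $\xi\sim\mathcal N(0,\cI)$. A normal variable is closest in mean to its
centre, so the infimum equals
\[
w(\xi)\sqrt{\frac2\pi\cdot\frac s{s+1}\;g_u(x)^\top\cI^{-1}g_u(x)} .
\]
Take an almost surely convergent representation of the $\xi_I$, independent of
$x$, and apply Fatou's lemma once more. The lower limit in the theorem is then
at least $\gamma(\theta)\sqrt{s/(s+1)}$. Let $s\to\infty$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The two notions of coverage make very different demands on a triangle.
Unconditional coverage can be made exact from two closed years, however poorly
the concentration and the development pattern are determined. Conditional
coverage is limited by information, and $\gamma(\theta)I^{-1/2}$ is the size
of that limit. The two aims do not conflict to first order, because the
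compensation is needed with a probability much smaller than $I^{-1/2}$. Since
each tail is exact separately, the choice $\eps=0.01$ also provides a finite
reserve that is exceeded with probability exactly $0.5\%$.

\subsection{Limitations}

The results are statements about the hierarchy \eqref{eq:model}. Unlike the
diffuse bootstrap, the interval uses the exposures and the Gamma law of the
ultimates, and nothing is claimed under misspecification. The square triangle
$I=J$ has a single closed year and is not covered; whether it admits a finite
exact interval is open.

The conditional guarantees are asymptotic at fixed $J$. On short triangles
Algorithm~\ref{alg:main} returns the anchored interval. That interval is exact
and not randomised, but it learns nothing about the open ultimates from their
payments, and it collapses to zero when those payments exceed its upper limit
for $S_O$. On long triangles the algorithm is randomised, and the rare
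compensating interval can be far from the plug-in interval. Finally,
admissibility is defined by an essential supremum, and we have not determined
numerically the size at which $m$ first exceeds one. The variant of
Remark~\ref{rem:count} needs no such computation.

\begin{thebibliography}{99}\small

\bibitem[Barndorff-Nielsen and Cox(1996)]{BNC1996}
Barndorff-Nielsen, O.~E. and Cox, D.~R. (1996). Prediction and asymptotics.
\emph{Bernoulli}, 2:319--340.

\bibitem[Beran(1990)]{Beran1990}
Beran, R. (1990). Calibrating prediction regions. \emph{J. Amer. Statist.
Assoc.}, 85:715--723.

\bibitem[Chernozhukov et~al.(2021)]{CWZ2021}
Chernozhukov, V., W\"uthrich, K., and Zhu, Y. (2021). Distributional conformal
prediction. \emph{Proc. Natl. Acad. Sci. USA}, 118:e2107794118.

\bibitem[Dharamshi et~al.(2023)]{Dharamshi2023}
Dharamshi, A., Neufeld, A., Motwani, K., Gao, L.~L., Witten, D., and Bien, J.
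(2023). Generalized data thinning using sufficient statistics.
arXiv:2303.12931.

\bibitem[Diaconis and Freedman(1988)]{DiaconisFreedman1988}
Diaconis, P. and Freedman, D.~A. (1988). Conditional limit theorems for
exponential families and finite versions of de Finetti's theorem.
\emph{J. Theoret. Probab.}, 1:381--410.

\bibitem[Faulkenberry(1973)]{Faulkenberry1973}
Faulkenberry, G.~D. (1973). A method of obtaining prediction intervals.
\emph{J. Amer. Statist. Assoc.}, 68:433--435.

\bibitem[Glaser(1976)]{Glaser1976}
Glaser, R.~E. (1976). The ratio of the geometric mean to the arithmetic mean
for a random sample from a gamma distribution. \emph{J. Amer. Statist.
Assoc.}, 71:480--487.

\bibitem[Hall et~al.(1999)]{HPT1999}
Hall, P., Peng, L., and Tajvidi, N. (1999). On prediction intervals based on
predictive likelihood or bootstrap methods. \emph{Biometrika}, 86:871--880.

\bibitem[Harris(1960)]{Harris1960}
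Harris, T.~E. (1960). A lower bound for the critical probability in a certain
percolation process. \emph{Proc. Cambridge Philos. Soc.}, 56:13--20.

\bibitem[Hoff(2023)]{Hoff2023}
Hoff, P. (2023). Bayes-optimal prediction with frequentist coverage control.
\emph{Bernoulli}, 29:901--928.

\bibitem[Karp and Prilepkina(2015)]{KarpPrilepkina2015}
Karp, D. and Prilepkina, E. (2015). Completely monotonic gamma ratio and
infinitely divisible H-function of Fox. arXiv:1501.05388.

\bibitem[Keane and O'Brien(1994)]{KeaneOBrien1994}
Keane, M.~S. and O'Brien, G.~L. (1994). A Bernoulli factory. \emph{ACM Trans.
Model. Comput. Simul.}, 4:213--219.

\bibitem[{\L}atuszy\'nski et~al.(2011)]{Latuszynski2011}
{\L}atuszy\'nski, K., Kosmidis, I., Papaspiliopoulos, O., and Roberts, G.~O.
(2011). Simulating events of unknown probabilities via reverse time
martingales. \emph{Random Structures Algorithms}, 38:441--452.

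\bibitem[Lawless and Fredette(2005)]{LawlessFredette2005}
Lawless, J.~F. and Fredette, M. (2005). Frequentist prediction intervals and
predictive distributions. \emph{Biometrika}, 92:529--542.

\bibitem[Lee et~al.(2024)]{Lee2024}
Lee, Y., Tchetgen Tchetgen, E., and Dobriban, E. (2024). Batch predictive
inference. arXiv:2409.13990.

\bibitem[Luo and Zhou(2024)]{LuoZhou2024}
Luo, R. and Zhou, Z. (2024). Conformalized interval arithmetic with symmetric
calibration. arXiv:2408.10939.

\bibitem[Neufeld et~al.(2023)]{Neufeld2023}
Neufeld, A., Dharamshi, A., Gao, L.~L., and Witten, D. (2023). Data thinning
for convolution-closed distributions. arXiv:2301.07276.

\bibitem[Sriram and Shi(2021)]{SriramShi2021}
Sriram, K. and Shi, P. (2021). Stochastic loss reserving: A new perspective
from a Dirichlet model. \emph{J. Risk Insur.}, 88:195--230.

\bibitem[Steinmetz and Jentsch(2023)]{SteinmetzJentsch2023}
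Steinmetz, J. and Jentsch, C. (2023). Bootstrap consistency for the Mack
bootstrap. arXiv:2303.05913.

\bibitem[van~der Vaart(1998)]{vdV1998}
van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge
University Press.

\bibitem[Van~Oirbeek(2026)]{VO2026}
Van~Oirbeek, R. (2026). What paid triangles identify about reserve
uncertainty: Information boundaries in loss reserving. arXiv:2610.41087.

\bibitem[Van~Oirbeek and Verdonck(2026)]{VV2026}
Van~Oirbeek, R. and Verdonck, T. (2026). Conditional prediction for
macro-level claims reserving: What a single paid triangle identifies.
arXiv:2605.15896, version of September 2026.

\bibitem[Vovk et~al.(2005)]{Vovk2005}
Vovk, V., Gammerman, A., and Shafer, G. (2005). \emph{Algorithmic Learning in
a Random World}. Springer.

\end{thebibliography}

\appendix
\section{Proofs and derivations}

The two lemmas below were used in Section~\ref{sec:interval}. Both assume
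(E1).

\subsection{Inversion of the likelihood equation}

\begin{lemma}[Local inverse]\label{lem:mle}
For every compact $K\subset\Theta$ there are $\delta>0$ and a compact
$K'\subset\Theta$ with the following property. If $\theta\in K$ and
$|y|\le\delta N$, then $\mu(\theta')=\mu(\theta)+y$ has a unique solution
$\theta'\in\Theta$. It lies in $K'$ and satisfies
$|\theta'-\theta|\le C|y|/N$.
\end{lemma}

\begin{proof}
Uniqueness follows from the strict convexity of $\psi_H$. Let $K'$ be a
compact convex neighbourhood of $K$ in $\Theta$. On $K'$ the eigenvalues of
$\nabla^2\psi_H$ are at least $c_0N$. Let $y\ne0$. For small $\delta$, the ball
about $\theta$ of radius $\varrho=3|y|/(c_0N)$ lies in $K'$. On its boundary
the function $\theta'\mapsto\theta'\cdot(\mu(\theta)+y)-\psi_H(\theta')$
exceeds its value at $\theta$ by at most $|y|\varrho-c_0N\varrho^2/2<0$. It
therefore has an interior maximum, where its gradient vanishes.
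\end{proof}

\subsection{The open years given the sufficient statistic}

\begin{lemma}[Conditional limit]\label{lem:local}
Let $K\subset\Theta$ be compact and $I$ large. There is a version of the law
of $Z$ given $\sigma$ which, at $\sigma=\mu(\theta)$ and for every
$\theta\in K$, is within $C/N$ in total variation of the law of $Z$ under
$\theta$.
\end{lemma}

\begin{proof}
We first bound the characteristic function $\varphi_i$ of $t_i$, which is the
product of a Dirichlet factor and a Gamma factor. By Stirling's formula,
$|\Gamma(a+\mathrm iv)|$ is bounded above and below by multiples of
$(1+|v|)^{a-1/2}e^{-\pi|v|/2}$, uniformly for real $v$ and for $a$ in compact
subsets of $(0,\infty)$.

For $s\in\mathbb R^J$ put $s_+=\sum_js_j$ and $\|s\|=\sum_j|s_j|$. The Dirichlet
factor is proportional to
$\prod_j\Gamma(a_j+\mathrm is_j)/\Gamma(c+\mathrm is_+)$, so its modulus is at
most
\[
C\,(1+|s_+|)^{1/2-c}\,e^{-\pi(\|s\|-|s_+|)/2}\prod_j(1+|s_j|)^{a_j-1/2}.
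\]
Since $1+|s_+|\le1+\|s\|\le(1+|s_+|)(1+\|s\|-|s_+|)$, the exponential allows us
to replace $|s_+|$ by $\|s\|$ in the first factor. The largest coordinate, with
index $j^*$, is comparable to $\|s\|$, and every other factor of the product is
at most $(1+\|s\|)^{\max(a_j-1/2,0)}$. The resulting exponent of $1+\|s\|$ is
$-\sum_{j\ne j^*}\min(a_j,1/2)$, which is negative since $J\ge2$.

For the Gamma factor put $g=\alpha E_i$. For real $v$ and $s$,
\[
\E e^{\mathrm iv\log S_i-\mathrm isS_i}
=\frac{\Gamma(g+\mathrm iv)}{\Gamma(g)}\,\beta^g(\beta+\mathrm is)^{-g-\mathrm iv}.
\]
Let $w=\beta/|\beta+\mathrm is|$, so that
$w\le\pi/2-|\arg(\beta+\mathrm is)|$. For $0<\lambda\le\min(g,1/4)$ the modulus
is at most
\[
C(1+|v|)^{-1/2}\{(1+|v|)w\}^ge^{-|v|w}
\le C(1+|v|)^{-1/2}\{(1+|v|)w\}^\lambda\le C(1+|v|)^{-1/4}w^\lambda .
\]

Together these bounds give $|\varphi_i(s)|\le C(1+|s|)^{-c_0}$ on
$\mathbb R^d$. In particular $|\varphi_i(s)|<1$ for $s\ne0$, since modulus one
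would persist at all integer multiples of $s$. Near zero,
$|\varphi_i(s)|\le1-c_0|s|^2$. As $(\theta,E_i)$ ranges over a compact set, we
can decrease $c_0$ to obtain $|\varphi_i(s)|\le(1+|s|^2)^{-c_0}$ for all $s$,
and the same bound for the normal law with the covariance of $t_i$.

Let $\Phi$ be the characteristic function of $(t(Y)-\mu(\theta))/\sqrt N$, and
$\Phi_0$ that of the centred normal law with the same covariance. Both are
products of $N$ factors, and corresponding factors differ by at most
$C|s|^3N^{-3/2}$. For large $N$ we have
$(1+|s|^2/N)^{-c_0(N-1)}\le C(1+|s|)^{-d-5}$, because $(1+y/N)^N$ increases
with $N$. Replacing the factors one at a time therefore yields
\[
|\Phi(s)|\le C(1+|s|)^{-d-5},\qquad
|\Phi(s)-\Phi_0(s)|\le CN^{-1/2}(1+|s|)^{-d-2}.
\]
By Fourier inversion, $(t(Y)-\mu(\theta))/\sqrt N$ has a density with bounded
second derivatives. Its value and gradient at zero are within $CN^{-1/2}$ of
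those of the normal density, whose value there is at least $c_0$ and whose
gradient vanishes. By Taylor's theorem, the continuous density $p_\theta$ of
$t(Y)$ satisfies
\begin{equation}\label{eq:ratio}
\Bigl|\frac{p_\theta(\mu(\theta)-y)}{p_\theta(\mu(\theta))}-1\Bigr|
\le\frac{C(|y|+|y|^2)}N,\qquad y\in\mathbb R^d .
\end{equation}

Given $\sigma$, the law of $Z$ has density proportional to
$p_\theta(\sigma-t(Z))$ with respect to its law under $\theta$. This version is
the same for every $\theta\in K$. Indeed $p_{\theta'}(y)$ is everywhere
proportional to $e^{(\theta'-\theta)\cdot y}p_\theta(y)$, and this tilt cancels
that of the law of $Z$. At $\sigma=\mu(\theta)$ the claim follows from
\eqref{eq:tv}, \eqref{eq:ratio} and $\E_\theta|t(Z)|^2\le C$.
\end{proof}

\end{document}
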